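# Counting Treks: Sharp Conditioning Set Sizes for Causal Structure Learning in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced PC-Algorithm estimates a directed acyclic graph by conditioning on small sets of variables. It is motivated by the scarcity of short treks in large networks, but its guarantees rest on a hypothesis about all short paths. We ask how large the conditioning sets must be when only treks are counted. If any two nodes are joined by at most $k$ short treks, the answer is $\lfloor (k+1)^2/4\rfloor$. Sets of this size suffice, whatever the degrees and the number of paths through colliders, and the algorithm can fail with one variable fewer. No method based on conditional independence statements can work with fewer than $\lfloor k^2/4\rfloor$. To control the remaining correlation, we prove a quantitative d-separation theorem: under directed $\beta$-walk-summability, a partial correlation is at most $2\beta^\ell/(1+\beta^{2\ell})$, where $\ell$ is the length of the shortest open walk. A bounded condition number, in contrast, gives no decay in $\ell$ at all. We deduce that logarithmically many samples suffice in a class of networks with hubs of arbitrary degree.

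## 1 Introduction

In gene regulatory networks, a few transcription factors often control many targets, and their sets of targets overlap heavily. Such systems are modelled by directed acyclic graphs (DAGs), which must often be estimated from far fewer observations than variables.

Constraint-based methods delete an edge when they find a set of variables that makes its endpoints conditionally independent. The size of these sets governs both the running time and the reliability of the tests. For the PC-Algorithm [16], the standard bound on this size is the maximum degree [7], which is of little use in the presence of hubs. Wienöbst and Liśkiewicz [18] and Kocaoglu [8] describe what remains identifiable when the size is capped. It is then important to know which structural properties make a small cap harmless.

Sondhi and Shojaie [15] base their reduced PC-Algorithm (rPC) on two such properties:

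- **(P1)** Any two nodes are joined by a bounded number of short *treks*, that is, paths without colliders.
- **(P2)** Long d-connecting paths carry little correlation.

They suggest that $k$ short treks can be neutralized by conditioning on $k$ variables. Their theorem, however, replaces (P1) with the local separation property of Anandkumar et al. [1], which ignores edge directions. Chen, Drton and Shojaie [4] point out that undirected separation does not transfer to DAGs. They prove that $k$ variables suffice for local separation when non-adjacent nodes are joined by at most $k$ short paths *of any kind*.

Counting all paths discards much of what makes a DAG sparse. Two regulators with a thousand common targets are joined by a thousand disjoint paths of length two. Yet no two nodes of this network are joined by more than two treks. To our knowledge, it has not been asked whether (P1) itself guarantees small conditioning sets. The difficulty is that conditioning on a node of one trek opens paths through colliders, and blocking these opens further paths.

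In this paper, we show that this process can always be completed with $\lfloor (k+1)^2/4\rfloor$ variables, and that this number is exact. The suggested value $k$ is therefore correct for $k\le2$ and too small for every $k\ge3$. We also show that undirected separation gives no bound, even if it is imposed on adjacent nodes.

To turn this into a statistical guarantee, we need a form of (P2) that also respects edge directions. Existing path formulas for partial covariances are determinantal [6] or concern singly connected graphs [3, 11]. The decay theorem for inverses of sparse matrices [5] measures distance in an undirected graph. We show that the directed walk-summability condition of [15] makes a signed sum over open walks converge for every conditioning set, and we derive a sharp correlation bound from this. A variant of the argument allows hubs with strong edges.

Section 2 fixes notation and recalls rPC. Section 3 determines the cost of blocking short treks, and Section 4 treats correlation decay and consistency. Section 5 gives an application to covariate adjustment, and Section 6 lists what remains open. Proofs are in the appendices.

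## 2 Preliminaries

We first describe the model and the notion of distance used throughout.

### 2.1 Background

Let $G$ be a DAG on $V=\{1,\dots,p\}$. Every node counts as its own ancestor. The variables follow a linear structural equation model (SEM),

$$X=AX+\epsilon, \tag{1}$$

where $A_{vu}$ is the weight of the edge $u\to v$, and is zero if there is no such edge. The errors are independent, with mean zero and positive finite variance.

We write $\Sigma(i,j\mid S)$ and $\rho(i,j\mid S)$ for the covariance and correlation of $X_i$ and $X_j$ after linear regression on $X_S$. Rescaling the variables does not change $\rho$, so we take all error variances to be one. Then $\Sigma=(I-A)^{-1}(I-A)^{-\top}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Definition 1.** A *trek* between distinct nodes $i$ and $j$ is a pair of directed paths, its *legs*, from a node $u$ to $i$ and to $j$ that share only $u$. We call $u$ its *top*. One leg may have no edges. The *length* of the trek is its total number of edges.

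A *walk* is a sequence of nodes in which consecutive nodes are adjacent, with repetitions allowed. An interior position of a walk is a *collider* if both edges at that position point into it.

**Definition 2.** A walk is *$S$-open* if the nodes at its collider positions belong to $S$ and the nodes at all other positions do not. We write $\ell(i,j\mid S)$ for the least length of an $S$-open walk from $i$ to $j$, with $\ell=\infty$ if there is none.

The set $S$ d-separates $i$ and $j$ exactly when $\ell(i,j\mid S)=\infty$ [14]. Erasing the loops of an open walk leaves a d-connecting path. Hence a set that blocks all paths of length at most $\gamma$, called a $\gamma$-local d-separator in [15], has $\ell>\gamma$.

The converse fails. Suppose that $i\to v\leftarrow j$, and that a directed path of length $t$ leads from $v$ to the only node of $S$. There is then a d-connecting path of length two, but $\ell=2t+2$.

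### 2.2 The Reduced PC-Algorithm

The algorithm takes a size $\eta$ and a threshold $\alpha$. Starting from the complete graph, it deletes the edge between $i$ and $j$ if the sample partial correlation satisfies $|\hat\rho(i,j\mid S)|\le\alpha$ for some $S\subset V\setminus\{i,j\}$ with $|S|\le\eta$. It stores one such set for use in orienting edges. This is the version called rPC-full in [15], and it performs $O(p^{\eta+2})$ tests.

## 3 The Cost of Blocking Short Treks

The following definition states (P1) literally.

**Definition 3.** Let $k\ge1$ and $\gamma\in\{1,2,\dots,\infty\}$. A DAG has the *$(k,\gamma)$-trek property* if any two distinct nodes are joined by at most $k$ treks of length at most $\gamma$.

To see why $k$ variables may not be enough, consider the DAG $G_{r,m}$ with edges

$$i\to v_s\to j,\qquad v_s\leftarrow u_{st}\to j\qquad(1\le s\le r,\ 1\le t\le m). \tag{2}$$

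No pair of nodes has more than $r+m$ treks. A set separating $i$ from $j$ must contain every mediator $v_s$. This opens the paths $i\to v_s\leftarrow u_{st}\to j$, so the set must also contain every $u_{st}$. Its size is thus $r(m+1)$. Maximizing subject to $r+m=k$ gives

$$\eta_k=\left\lfloor\frac{(k+1)^2}{4}\right\rfloor .$$

Our first result is that no DAG is worse than this example.

**Theorem 1.** *Suppose that $G$ has the $(k,\gamma)$-trek property, and let $i,j$ be non-adjacent. There is a set $S\subset V\setminus\{i,j\}$ with*

$$|S|\le\eta_k\qquad\text{and}\qquad \ell(i,j\mid S)>\frac{\gamma}{k+2}.$$

*For $\gamma=\infty$, the second conclusion means that $S$ d-separates $i$ and $j$. If neither node is an ancestor of the other, one can take $|S|\le k$.*

The proof adds nodes to $S$ one at a time. When there are short directed paths from $i$ to $j$, each new node is charged to a trek between $j$ and one of $r$ selected children of $i$. Each of these children already has $r-1$ treks to $j$ through its siblings, so it can absorb only $k-r+1$ charges.

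The quadratic cost also applies to methods that infer non-adjacency without finding a separating set, such as that of [18].

**Theorem 2.**

*(i) For every $k\ge1$, some DAG with the $(k,\infty)$-trek property has non-adjacent nodes $i,j$ with $\ell(i,j\mid S)\le3$ whenever $|S|<\eta_k$.*

*(ii) For every $k\ge2$, there are two DAGs with the $(k,\infty)$-trek property whose skeletons differ, but whose d-separations agree for all conditioning sets of size less than $\lfloor k^2/4\rfloor$.*

Definition 3 must include adjacent pairs. In $G_{1,m}$, every non-adjacent pair has at most one trek, and can be disconnected in the skeleton by removing at most two nodes. Nevertheless, $m+1$ nodes are needed to block the paths of length at most three between $i$ and $j$. In particular, the step in [15, Appendix A] from small undirected separators to small local d-separators does not hold in general.

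Extending the undirected condition to adjacent pairs does not repair this. Nor is it enough to count only disjoint treks.

**Proposition 1.** *For arbitrarily large $p$, there is a DAG on $p$ nodes in which any two nodes are joined by at most four internally disjoint paths, but some non-adjacent pair has no d-separating set of size less than $\sqrt p$.*

## 4 Algorithm Analysis and Asymptotics

When $\gamma=\infty$, Theorem 1 gives exact conditional independences in every distribution that is Markov on $G$. For finite $\gamma$, the correlation carried by long open walks must be bounded.

### 4.1 Correlation over Long Walks

Following [15], we call the model *directed $\beta$-walk-summable* if $\|A\|\le\beta$, where $0<\beta<1$. Here the norm is taken after scaling the errors to unit variance. The name comes from an analogy with undirected models [10]. The next theorem identifies the walks that the condition allows us to sum.

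Fix $S$ and let $T=V\setminus S$. For $i,j\in T$, put

$$W_t(i,j)=\sum_{\pi}(-1)^{c(\pi)}\,w(\pi).$$

The sum runs over the $S$-open walks $\pi$ of length $t$ from $i$ to $j$. Here $c(\pi)$ counts the collider positions, and $w(\pi)$ is the product of the edge weights, with multiplicity.

**Theorem 3.** *Suppose that $\|A\|\le\beta<1$, and let $S$ be arbitrary.*

*(i) We have $\|W_t\|\le(t+1)\beta^t$ for all $t\ge0$, and*

$$\Sigma(i,j\mid S)=\sum_{t\ge0}W_t(i,j).$$

*(ii) For distinct $i,j\in T$ and $\ell=\ell(i,j\mid S)$,*

$$|\rho(i,j\mid S)|\le\frac{2\beta^\ell}{1+\beta^{2\ell}}. \tag{3}$$

*More generally, let $a,b\in\mathbb R^T$ be nonzero vectors with disjoint supports. Then (3) bounds the partial correlation of $a^\top X_T$ and $b^\top X_T$ given $X_S$, where $\ell$ is the least length of an open walk between the two supports.*

The bound does not depend on $p$, on the degrees or on $|S|$. For linear combinations it is best possible for every $\beta$ and $\ell$, already on a directed path. For single nodes it is best possible up to a factor of two.

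As a formal identity, the expansion in (i) is a Neumann series, in the spirit of the walk algebra of Zhao [19]. The content of (i) is its convergence, which can rely on cancellation even when all weights are positive. Our proof shows that a generating function for the walks is positive real, in the sense of network synthesis [2]. Deducing correlation decay from analyticity is a classical idea in statistical mechanics [12].

### 4.2 Consistency

A bound on $\|A\|$ forces most edges at a hub to be weak. For conditioning sets of bounded size, a weaker condition is enough. We use three assumptions.

**Assumption 1 (Path faithfulness).** The errors in (1) are sub-Gaussian with parameter $\sigma$. For some $\lambda\in(0,1)$, we have $|\rho(i,j\mid S)|>\lambda$ whenever $i,j$ are adjacent and $|S|\le\eta_k$.

**Assumption 2 (Few short treks).** The DAG has the $(k,\gamma)$-trek property.

**Assumption 3 (Decay of ancestral influence).** There are $\kappa\ge1$ and $\beta\in(0,1)$ such that, for every $t\ge0$, each row of $A^t$ has Euclidean norm at most $\kappa\beta^t$.

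Assumption 3 holds with $\kappa=1$ if the absolute weights entering each node sum to at most $\beta$. This places no restriction on outgoing edges.

It also follows from the conditions used in [15], namely walk-summability in the original units together with $\|\Sigma\|,\|\Sigma^{-1}\|\le M$. The error variances then lie in $[1/M,M]$, so after rescaling one can take $\kappa=M$.

**Theorem 4.** *Let Assumptions 1–3 hold. If $\gamma$ is finite, put $\ell_0=\lfloor\gamma/(k+2)\rfloor+1$ and suppose that*

$$e\,\{\kappa(\ell_0+1)\}^{2\eta_k+2}\,\beta^{\ell_0}\le\lambda/4. \tag{4}$$

*There is a constant $C_0=C_0(k,\kappa,\beta,\sigma)$ such that, for $\delta\in(0,1)$ and $n\ge C_0\lambda^{-2}\log(p/\delta)$ independent observations, rPC with $\eta=\eta_k$ and $\alpha=\lambda/2$ returns the skeleton of $G$ with probability at least $1-\delta$.*

*Suppose also that $|\rho(i,j\mid S)|>\lambda$ whenever $|S|\le\eta_k$ and $\ell(i,j\mid S)=2$. Then, on the same event, the stored sets identify all v-structures, and hence the Markov equivalence class.*

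Condition (4) holds once $\gamma$ exceeds a constant multiple of $\log(2/\lambda)$, where the constant depends on $k,\kappa,\beta$.

The sample size in Theorem 4 contains no hidden dependence on the maximum degree $d_{\max}$. Such a dependence does arise from the assumption $\|\Sigma\|,\|\Sigma^{-1}\|\le M$. Every edge then has $|\Sigma_{ij}|>\lambda/M$, while $\sum_j\Sigma_{ij}^2\le M^2$, so that $\lambda^{-2}\ge d_{\max}/M^4$.

For comparison, take two independent regulators with $p-2$ common targets and all weights equal to $1/3$. Here $k=2$, $\gamma=\infty$, $\kappa=1$ and $\beta=2/3$. The partial correlations in Assumption 1 are positive, and by symmetry they take finitely many values that do not depend on $p$. Thus $O(\log p)$ observations suffice, although $d_{\max}=p-2$ and local separation fails.

### 4.3 On the Walk-Summability Assumption

If $\Sigma$ is well conditioned, correlations decay exponentially with distance in the graph of $\Sigma^{-1}$ [5]. One might therefore expect a bounded condition number to replace walk-summability in Theorem 3, at the price of a slower rate. This is false, even when $S$ is empty.

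**Theorem 5.** *For every $\ell\ge1$, there is a linear SEM on a DAG, with unit error variances and $\|\Sigma\|,\|\Sigma^{-1}\|\le48^2$, in which two nodes have correlation at least $1/70$ and are joined by no trek of length at most $\ell$.*

Walk-summability thus does more than keep $\Sigma$ well conditioned. It makes correlation decay along the walks that the edge directions permit.

### 4.4 Tuning Parameter Selection

For $k=1,\dots,5$, Theorem 4 prescribes $\eta=1,2,4,6,9$. No smaller choice is safe.

To see this, give the DAG of Theorem 2(i) small generic weights. Every partial correlation with finite $\ell$ is then nonzero (Appendix B). Add a disjoint edge whose correlation is nonzero but smaller in magnitude than all of these. With Gaussian errors, Assumptions 1–3 hold for $\gamma=\infty$ and some $\lambda>0$. If $\eta<\eta_k$, then with probability tending to one as $n\to\infty$, every threshold either retains the false edge between $i$ and $j$ or deletes the added edge.

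## 5 Application: Approximate Covariate Adjustment

The back-door criterion [13] guarantees unbiased adjustment when every confounding path is blocked. Theorem 3 bounds the bias when only the short ones are blocked. Let $\tau=\{(I-A)^{-1}\}_{ji}$ be the total effect of $X_i$ on $X_j$.

**Corollary 1.** *Suppose that $\|A\|\le\beta<1$, and that $S\subset V\setminus\{i,j\}$ contains no descendant of $i$. Let $\ell$ be the least length of an $S$-open walk from $i$ to $j$ whose first edge points into $i$. In the population regression of $X_j$ on $X_i$ and $X_S$, the coefficient of $X_i$ differs from $\tau$ by at most $2\beta^\ell/(1-\beta)$.*

This covers both residual confounding and bias created by conditioning on colliders, however many paths contribute. The variables outside $S\cup\{i,j\}$ need not be observed.

## 6 Discussion

Few short treks are enough to justify small conditioning sets, but the required size grows quadratically with the number of treks.

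Several questions remain open. We do not know whether the factor $k+2$ in Theorem 1 can be replaced by an absolute constant. For arbitrary methods based on conditional independence statements, we locate the necessary order only between $\lfloor k^2/4\rfloor$ and $\lfloor(k+1)^2/4\rfloor$. Finally, our separating sets need not consist of neighbours, so Theorem 4 does not cover the faster neighbourhood search of [15]. It would be useful to find these sets without examining all $O(p^{\eta_k})$ candidates.

## Appendix A. Proofs for Section 3

We first prove the upper bound by a greedy construction, and then verify the examples.

### Proof of Theorem 1

By symmetry, assume that $j$ is not an ancestor of $i$. Suppose first that $\gamma$ is finite, and let $L=\lfloor\gamma/(k+2)\rfloor$. We construct $S$ with $\ell(i,j\mid S)>L$. We may assume $L\ge1$.

*Step 1: anchors.* Let $Y$ be the set of children of $i$ that have a directed path to $j$ of length at most $L-1$. Since $i,j$ are non-adjacent, $j\notin Y$. Call $v\in Y$ an *anchor* if it has such a path that meets $Y$ only in $v$. If $Y$ is empty, let $i$ be the only anchor. Let $r$ be the number of anchors. We use three facts.

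(a) The node $j$ is not an ancestor of any anchor.

(b) Each $y\in Y$ reaches an anchor by a directed path of length at most $L$: take the last node of $Y$ on its short path to $j$. In particular $r\ge1$, and $i$ reaches an anchor by a directed path of length at most one.

(c) Each anchor $v$ is joined to $j$ by $r-1$ treks with top $i$ and length at most $L+1$. They consist of $v\leftarrow i\to v'$, followed by the defining path of another anchor $v'$.

*Step 2: the greedy construction.* Start with $S=\emptyset$. Every node added to $S$ will differ from $i$ and $j$, and will be assigned to one anchor. We maintain the following property.

> (∗) The $m$th node assigned to $v$ is the top of a trek between $v$ and $j$. The leg to $v$ has length at most $mL$, and the leg to $j$ has length at most $L$.

Suppose that $\ell(i,j\mid S)\le L$, and take a shortest open walk. It visits $i$ only at its start. Let $x\in S$ be the node at its last collider position, or let $x=i$ if it has no collider.

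The rest of the walk, from $x$ to $j$, has no interior collider. It therefore consists of a directed path $P_0$ from some node $u$ to $x$, traversed backwards, and a directed path $Q$ from $u$ to $j$. All positions on $Q$ are non-colliders, so $Q$ avoids $S$. We now obtain a directed path $P$ from the start of $Q$ to an anchor $v$.

- If $x\in S$, let $v$ be its anchor, and extend $P_0$ by the leg from $x$ to $v$ given by (∗).
- If $x=i$ and $u\ne i$, extend $P_0$ to an anchor by at most one edge, using (b). Here $u\ne j$, so $P_0$ has length at most $L-1$.
- If $x=u=i$, the walk is a directed path, and its second node $y$ belongs to $Y$. Remove the first edge of $Q$, and let $P$ lead from $y$ to an anchor, using (b).

In each case $Q$ now avoids $S\cup\{i\}$. If $m-1$ nodes have so far been assigned to $v$, then $P$ has length at most $mL$.

Let $w$ be the last node of $Q$ that lies on $P$. The parts of $P$ and $Q$ from $w$ onwards form a trek between $v$ and $j$ with top $w$. We have $w\notin S\cup\{i\}$, and $w\ne j$ by (a). Add $w$ to $S$ and assign it to $v$. This preserves (∗).

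*Step 3: counting.* When $m$ nodes have been assigned to $v$, facts (c) and (∗) give $m+r-1$ treks between $v$ and $j$. They are distinct, because those from (∗) have distinct tops, none equal to $i$. As long as $m\le k+1$, all have length at most $(k+2)L\le\gamma$.

Hence $m+r-1$ can never reach $k+1$, and each anchor receives at most $k+1-r$ nodes. The construction therefore stops, with $\ell(i,j\mid S)>L$ and

$$|S|\le r(k+1-r)\le\eta_k .$$

If $i$ is not an ancestor of $j$, then $Y$ is empty, so $r=1$ and $|S|\le k$.

If $\gamma=\infty$, the argument gives a suitable set for every $L$. There are finitely many sets, so one of them works for all $L$. ∎

### Proof of Theorem 2

In $G_{r,m}$, the pair $(v_s,j)$ has one trek with top $v_s$, $r-1$ with top $i$, and $m$ with tops $u_{st}$. The pair $(i,j)$ has $r$ treks, each pair $(u_{st},j)$ has two, and all other pairs have at most one. So $G_{r,m}$ has the $(r+m,\infty)$-trek property.

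If $|S|<r(m+1)$, then either some $v_s\notin S$, or some $v_s\in S$ has a parent $u_{st}\notin S$. Accordingly, one of the paths

$$i\to v_s\to j,\qquad i\to v_s\leftarrow u_{st}\to j \tag{5}$$

satisfies the openness condition at its interior nodes. Taking $r+m=k$ and $r=\lfloor(k+1)/2\rfloor$ proves (i).

For (ii), take $r+m=k-1$ and $r=\lfloor k/2\rfloor$, so that $r(m+1)=\lfloor k^2/4\rfloor$. As in the closure constructions of [8, 18], we join the inseparable pair: let $G'$ be $G_{r,m}$ with the edge $i\to j$ added. The only new treks are $i\to j$ and $v_s\leftarrow i\to j$, so both graphs have the $(k,\infty)$-trek property.

Let $|S|<r(m+1)$. In an $S$-open walk of $G'$, replace every use of the new edge by the appropriate path in (5). That path also has a tail at $i$ and an arrowhead at $j$, so the result is an $S$-open walk of $G_{r,m}$. Conversely, every open walk of $G_{r,m}$ is open in $G'$. ∎

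### Proof of Proposition 1

We use a variant of the recursive diamond graph. Round $0$ creates one edge $i\to j$. In round $t=1,\dots,N$, build two new nodes $z$ on each edge $x\to y$ created in round $t-1$. Their edges are $x\to z\to y$ if $t<N$, and $x\leftarrow z\to y$ if $t=N$. Finally, delete the edge $i\to j$, keeping all others. The result is a DAG with $p=2+2(4^N-1)/3\le4^N$ nodes, each an ancestor of $i$ or $j$.

The nodes built on an edge $xy$, directly or recursively, attach to the rest of the graph only at $x$ and $y$. Any path from $x$ to $y$ through them uses one of the two nodes built directly on $xy$. So $i$ and $j$ are joined by at most two internally disjoint paths.

For any other pair $x,y$, suppose that $y$ was built on the edge $ab$, no earlier than $x$ was created. If $x\notin\{a,b\}$, every path between them meets $a$ or $b$. If $x=a$, every such path is the edge $ay$, or meets $b$, or meets one of the at most two nodes built directly on $ay$. The case $x=b$ is symmetric. This gives the bound of four.

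By induction, the edges created in round $N-1$ split into $2^{N-1}$ edge-disjoint directed paths from $i$ to $j$. Along each of these, the last-round nodes built on consecutive edges share a child. They are therefore adjacent in the moral graph, which joins parents with a common child and then forgets directions. We obtain $2^N$ internally disjoint paths from $i$ to $j$ in the moral graph.

A set $S$ d-separates $i,j$ exactly when it separates them in the moral graph of the ancestors of $S\cup\{i,j\}$ [9]. Here those ancestors are all of $V$. Hence $|S|\ge2^N\ge\sqrt p$. ∎

## Appendix B. Proofs of Theorems 3 and 4

We multiply all edge weights by a complex variable. Lemma 1 identifies the Taylor coefficients of the resulting partial covariances. Lemma 2 controls them on a disc under walk-summability, and Lemma 3 gives a substitute bound under Assumption 3.

Put

$$K(z)=(I-zA)^\top(I-zA),$$

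where the transpose does not conjugate. By the Schur complement formula, $\{K(1)_{TT}\}^{-1}$ is the matrix of partial covariances given $S$.

**Lemma 1.** *For any $A$ and all sufficiently small $|z|$, we have $\{K(z)_{TT}\}^{-1}=\sum_{t\ge0}z^tW_t$.*

*Proof.* Let $B=A_{TT}$, $C=A_{ST}$ and $P=(I-zB)^{-1}(I-zB)^{-\top}$. Then $K(z)_{TT}=P^{-1}+z^2C^\top C$, so for small $|z|$,

$$\{K(z)_{TT}\}^{-1}=\sum_{c\ge0}(-1)^c\,P\,(z^2C^\top C\,P)^c. \tag{6}$$

The entries of $P$ sum the walks in $T$ without colliders, with a factor $z$ for each edge. The entries of $z^2C^\top C$ sum the walks $x\to s\leftarrow y$ with $s\in S$ and $x,y\in T$. Two collider positions cannot be consecutive. An open walk with $c$ colliders therefore splits uniquely into $c+1$ pieces of the first kind, alternating with $c$ pieces of the second. ∎

**Lemma 2.** *If $\|A\|\le\beta$, then*

$$F(\zeta)=(1-\zeta^2)\,\{K(\zeta/\beta)_{TT}\}^{-1}$$

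*is holomorphic for $|\zeta|<1$, and has positive definite Hermitian part there.*

*Proof.* Let $\bar A=A/\beta$, and define

$$P_1=\tfrac14(I-\bar A)^\top(I-\bar A),\quad P_2=\tfrac14(I+\bar A)^\top(I+\bar A),\quad P_3=\tfrac12(I-\bar A^\top\bar A).$$

These real matrices are positive semidefinite and sum to $I$. Comparing the coefficients of $I$, $\bar A+\bar A^\top$ and $\bar A^\top\bar A$ shows that

$$\frac{K(\zeta/\beta)}{1-\zeta^2}=\frac{1+\zeta}{1-\zeta}\,P_1+\frac{1-\zeta}{1+\zeta}\,P_2+P_3 .$$

All three scalar coefficients have positive real part for $|\zeta|<1$. Hence the right side has positive definite Hermitian part. This property passes to principal submatrices, implies invertibility, and passes to inverses. ∎

### Proof of Theorem 3

(i) Write $F(\zeta)=\sum_tF_t\zeta^t$. The matrices $F_t$ are real and symmetric, and $F_0=I$. For a real unit vector $a$, the function $a^\top Fa$ has positive real part and equals one at zero. By Carathéodory's inequality, its other Taylor coefficients have modulus at most two. Thus $\|F_t\|\le2$ for $t\ge1$.

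Lemma 1 gives $\beta^{-t}W_t=F_t+F_{t-2}+\cdots$, where the sum ends at $F_1$ or $F_0$. Its norm is at most $t+1$. The expansion of Lemma 1 therefore extends to $|z|<1/\beta$, and we set $z=1$.

(ii) If $\ell=\infty$, the claim follows from (i). Otherwise, scale $a$ and $b$ so that both linear combinations have partial variance one, and let $\rho$ be their partial correlation. The functions

$$f_\pm(\zeta)=(a\pm b)^\top F(\zeta)(a\pm b)$$

have positive real part, and $f_\pm(\beta)=2(1-\beta^2)(1\pm\rho)$. Since $a^\top W_tb=0$ for $t<\ell$, we have $f_+-f_-=O(\zeta^\ell)$ at zero.

Using principal square roots, put $h=\sqrt{f_+}/\sqrt{f_-}$. Each root has argument in $(-\pi/4,\pi/4)$, so $h$ has positive real part. Also $h=1+O(\zeta^\ell)$.

Hence $g=(h-1)/(h+1)$ maps the unit disc into itself and vanishes to order at least $\ell$ at zero. The Schwarz lemma gives $|g(\beta)|\le\beta^\ell$. Finally,

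$$\rho=\frac{h(\beta)^2-1}{h(\beta)^2+1}=\frac{2g(\beta)}{1+g(\beta)^2},$$

and $x\mapsto2x/(1+x^2)$ is odd and increasing on $[-1,1]$. ∎

### Sharpness of Theorem 3

*The constant.* Take $S=\emptyset$ and a directed path with all weights equal to $\beta$. Then $\|A\|=\beta$ and

$$\Sigma_{st}=\beta^{|s-t|}\,\frac{1-\beta^{2\min(s,t)}}{1-\beta^2}.$$

Far from the first node, the correlation at distance $\ell$ approaches $\beta^\ell$. Now let $a$ and $b$ indicate the nodes congruent to $0$ and to $\ell$ modulo $2\ell$. As the path grows, the correlation of the two sums tends to

$$\frac{\sum_{m\in\mathbb Z}\beta^{|2m+1|\ell}}{\sum_{m\in\mathbb Z}\beta^{|2m|\ell}}=\frac{2\beta^\ell}{1+\beta^{2\ell}} .$$

*The exponent.* In an open walk, $2c(\pi)$ is the number of uses of edges with head in $S$. Walks giving the same monomial in the weights therefore have the same sign. Hence $W_\ell(i,j)$ is a nonzero polynomial whenever $\ell=\ell(i,j\mid S)$ is finite. On every graph, then, $\rho(i,j\mid S)$ vanishes to order exactly $\ell$ at $A=0$, and it is nonzero for generic weights.

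*Cancellation.* Take a long directed path with weights $0.6$. Give each of its nodes a private child in $S$, also with weight $0.6$. The columns of $A$ are orthogonal, so $\|A\|=0.6\sqrt2<1$. Put $R=(I-B)^{-1}$. At $z=1$, the sum (6) without its signs is $\sum_cR\{(CR)^\top CR\}^cR^\top$. It diverges for a long enough path, because $\|CR\|$ tends to $0.6/0.4>1$.

### Decay under Assumption 3

**Lemma 3.** *Under Assumption 3, if $\ell(i,j\mid S)\ge m$ for an integer $m\ge1$, then*

$$|\rho(i,j\mid S)|\le e\,\{\kappa(m+1)\}^{2|S|+2}\beta^m .$$

*Proof.* Let $\theta=m/(m+1)$, so that $\theta^{-m}\le e$. If $\beta\ge\theta$, the bound is at least one. Assume therefore that $\beta<\theta$.

The matrix $R(z)=(I-zA)^{-1}$ is polynomial in $z$, because $A$ is nilpotent. Put $\Sigma(z)=R(z)R(z)^\top$, and let $D(z)$ be its minor with rows $(i,S)$ and columns $(j,S)$. Near zero,

$$D(z)=\det\Sigma(z)_{SS}\cdot\big[\{K(z)_{TT}\}^{-1}\big]_{ij}.$$

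By Lemma 1, $D$ is divisible by $z^m$.

On the circle $|z|=\theta/\beta$, every row of $R(z)$ has norm at most $\kappa/(1-\theta)=\kappa(m+1)$. The Cauchy–Binet formula, followed by the Cauchy–Schwarz and Hadamard inequalities, gives $|D(z)|\le\{\kappa(m+1)\}^{2|S|+2}$ on this circle. The maximum principle for $D(z)/z^m$ then yields

$$|D(1)|\le(\beta/\theta)^m\{\kappa(m+1)\}^{2|S|+2}.$$

The partial correlation is $D(1)$ divided by the geometric mean of the principal minors of $\Sigma$ on $S\cup\{i\}$ and $S\cup\{j\}$. Every principal minor is at least one. Indeed, in causal order it is a product of successive residual variances, each at least the error variance. ∎

### Proof of Theorem 4

Each row of $(I-A)^{-1}$ has norm at most $b=\kappa/(1-\beta)$. Thus each $X_v$ is sub-Gaussian with parameter $\sigma b$, and the products $X_uX_v$ are sub-exponential. Let $\hat\Sigma$ be the sample second-moment matrix. Bernstein's inequality [17, Section 2.8] and a union bound give

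$$\Pr\Big(\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|>x\Big)\le2p^2e^{-c_1nx^2}\qquad(0<x\le1),$$

where $c_1>0$ depends only on $\sigma b$.

A principal submatrix of $\Sigma$ of order at most $\eta_k+2$ has trace at most $(\eta_k+2)b^2$ and determinant at least one. These submatrices therefore lie in compact sets of positive definite matrices that depend only on $k$ and $b$. Partial correlations are Lipschitz on neighbourhoods of these sets.

Hence there is $c_2=c_2(k,b)\in(0,1]$ such that entrywise errors of at most $c_2\lambda$ imply

$$|\hat\rho(i,j\mid S)-\rho(i,j\mid S)|<\lambda/4\qquad\text{whenever }|S|\le\eta_k .$$

For a large enough $C_0$, this event has probability at least $1-\delta$.

On this event, Assumption 1 prevents the deletion of any true edge. For a non-adjacent pair, Theorem 1, Lemma 3 and (4) give a set with $|S|\le\eta_k$ and $|\rho(i,j\mid S)|\le\lambda/4$. When $\gamma=\infty$, this partial correlation is zero. So every false edge is deleted.

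Finally, a stored set $S$ has $|\rho(i,j\mid S)|<\lambda$. Under the additional hypothesis, it leaves no open walk of length two. A common neighbour $v$ of $i$ and $j$ is therefore a collider between them exactly when $v\notin S$. ∎

### Proof of Corollary 1

Let $A'$ be $A$ with column $i$ set to zero, and let $X'=(I-A')^{-1}\epsilon$. Then $\|A'\|\le\beta$, and

$$X=X'+(I-A')^{-1}A_{\cdot i}\,X_i .$$

The $v$th entry of $(I-A')^{-1}A_{\cdot i}$ sums the directed paths of positive length from $i$ to $v$. Hence $X_i'=X_i$, $X_S'=X_S$ and $X_j=X_j'+\tau X_i$. The bias therefore equals

$$\rho'(i,j\mid S)\,\left\{\frac{\Sigma'(j,j\mid S)}{\Sigma'(i,i\mid S)}\right\}^{1/2},$$

where primes refer to $X'$. In the modified graph, every walk from $i$ starts with an edge into $i$. Theorem 3 thus bounds the first factor in magnitude by $2\beta^\ell$.

For the second factor, $\Sigma'(j,j\mid S)\le(1-\beta)^{-2}$. Also $\Sigma'(i,i\mid S)\ge1$, because $\epsilon_i$ is uncorrelated with $X_S$ and with the parents of $i$. ∎

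## Appendix C. Proof of Theorem 5

The nodes will be indexed by a time and a position on a cycle. Every edge moves forward in time, and advances the position by at most one. We first construct a well-conditioned model of this form, and then show that it transmits a signal across $\ell$ positions. The function $1-\sqrt{1-z}$ used below is a standard device in the theory of Ritt operators.

*Step 1: a scalar estimate.* Choose $q\in(0,1)$ with $q^{2\ell}=3/4$, and an integer $R$ with $q^R\le10^{-3}$. Let

$$\phi(z)=q\,(1-\sqrt{1-z}).$$

The Taylor coefficients of $\phi$ are nonnegative and sum to $q$, and $\phi(0)=0$. So $|\phi|\le q$ on the closed unit disc.

For $|z|<1$, put $\xi=\sqrt{1-z}$ and $\theta=\arg\xi\in(-\pi/4,\pi/4)$. The inequality $|1-\xi^2|\le1$ gives $|\xi|^2\le2\cos2\theta\le2\cos^2\theta$. Therefore

$$2(1-|1-\xi|)\ge1-|1-\xi|^2=|\xi|(2\cos\theta-|\xi|)\ge(\sqrt2-1)|\xi| .$$

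It follows that $|\operatorname{Im}\phi|\le|\xi|\le5(1-|\phi|)$.

For $|w|=1$, the numbers $|1-\phi w|$ and $|1-\phi/w|=|1-\bar\phi w|$ differ by at most $2|\operatorname{Im}\phi|$. Both are at least $1-|\phi|$, so their ratio lies in $[1/11,11]$. Hence the function

$$f(z,w)=(1-\phi w)\sum_{s=0}^{R-1}(\phi/w)^s=\frac{1-\phi w}{1-\phi/w}\,\{1-(\phi/w)^R\}$$

satisfies $1/12\le|f|\le12$ for $|z|<1$ and $|w|=1$.

*Step 2: the graph.* Let $N=(\ell+1)R$, and let $U$ be the cyclic shift $Ue_s=e_{s+1}$ on the positions $s\in\mathbb Z/N\mathbb Z$. Let $Z$ be the nilpotent forward shift on $H$ times, where $H$ will be large. The matrix $Q=\phi(Z)$ is real and strictly lower triangular. Define

$$\Lambda=(I-Q\otimes U)\sum_{s=0}^{R-1}Q^s\otimes U^{-s}.$$

Every term of $I-\Lambda$ contains a positive power of $Q$, so $I-\Lambda$ is the weight matrix of a DAG. Each edge changes the position, modulo $N$, by an amount between $-(R-1)$ and $1$.

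Von Neumann's inequality gives $\|g(Z)\|\le\sup_{|z|<1}|g(z)|$ for bounded holomorphic $g$. Diagonalize $U$ unitarily, and apply this to $f(\cdot,w)$ and $1/f(\cdot,w)$ at each eigenvalue $w$. We obtain

$$\|\Lambda\|\le12,\qquad\|\Lambda^{-1}\|\le12 .$$

*Step 3: transmitting a signal.* With $\nu^2=\sum_{s=0}^{R-1}q^{2s}$, define the unit vectors

$$x=\frac1\nu\sum_{s=0}^{R-1}q^se_{-s},\qquad y=\frac1\nu\sum_{s=0}^{R-1}q^se_s,\qquad h=\frac{(1,\dots,1)^\top}{\sqrt H}.$$

Since $(I-qU)y=(e_0-q^Re_R)/\nu$, we have

$$(I-qU)\sum_{s=0}^{R-1}q^sU^{-s}y=x-q^RU^Rx .$$

For each fixed $t$, $\|Z^th-h\|\to0$ as $H\to\infty$. Dominated convergence gives $\|Qh-qh\|\to0$. For large $H$, therefore, $\|\Lambda(h\otimes y)-h\otimes x\|\le0.002$, and so

$$\|h\otimes y-\Lambda^{-1}(h\otimes x)\|\le0.024 .$$

Let $y'$ agree with $y$ on the positions $\ell,\dots,R-1$, and vanish elsewhere. Then $y'^\top y\ge q^{2\ell}-q^{2R}>0.74$, and

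$$(h\otimes y')^\top\Lambda^{-1}(h\otimes x)\ge0.7 . \tag{7}$$

*Step 4: the two nodes.* Add a source $i$ with outgoing weights $h\otimes x$, and a sink $j$ with incoming weights $h\otimes y'$. The weight matrix $A$ of the enlarged DAG satisfies

$$I-A=\begin{pmatrix}1&0&0\\-h\otimes x&I&0\\0&0&1\end{pmatrix}\begin{pmatrix}1&0&0\\0&\Lambda&0\\0&0&1\end{pmatrix}\begin{pmatrix}1&0&0\\0&I&0\\0&-(h\otimes y')^\top&1\end{pmatrix}.$$

The outer factors and their inverses have norm at most two. Hence $I-A$ and its inverse have norm at most $48$, which gives the bounds on $\Sigma$ and $\Sigma^{-1}$. The covariance of $X_i$ and $X_j$ is the left side of (7), and $\Sigma_{ii}=1$. Their correlation is thus at least $0.7/48>1/70$.

Since $i$ is a source, every trek between $i$ and $j$ is a directed path. It enters the original graph at a position in $\{-(R-1),\dots,0\}$, and leaves from a position in $\{\ell,\dots,R-1\}$. After fewer than $\ell$ edges of the original graph, its position, lifted to the integers, lies strictly between $-\ell R$ and $\ell$. No such integer is congruent modulo $N$ to a position from which it can leave. Every trek therefore has length at least $\ell+2$. ∎

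## References

[1] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* 13, 2012.

[2] O. Brune. Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J. Math. and Phys.* 10, 1931.

[3] S. Chaudhuri and T. Richardson. Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. *UAI*, 2003.

[4] W. Chen, M. Drton and A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597, 2021.

[5] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[6] J. Draisma, S. Sullivant and K. Talaska. Positivity for Gaussian graphical models. *Adv. Appl. Math.* 50, 2013.

[7] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8, 2007.

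[8] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028, 2023.

[9] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

[10] D. M. Malioutov, J. K. Johnson and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7, 2006.

[11] J. M. Peña. Factorization of the partial covariance in singly-connected path diagrams. *Conference on Causal Learning and Reasoning*, PMLR 213, 2023.

[12] O. Penrose and J. L. Lebowitz. On the exponential decay of correlation functions. *Comm. Math. Phys.* 39, 1974.

[13] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[14] R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.

[15] A. Sondhi and A. Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. arXiv:1806.06209, 2018.

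[16] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. *AAAI*, 2020.

[19] Q. Zhao. A matrix algebra for graphical statistical models. arXiv:2407.15744, 2024.
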